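# Optimal Weak-to-Strong Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting a weak learner with edge $\gamma$ over a base class of VC dimension $d$ yields error $\Theta(d/(\gamma^2m))$ from $m$ examples, and no classifier that always predicts does better in the worst case. We show that a vanishing amount of abstention changes the optimal error to $\Theta(d/(\gamma m))$. We also give a polynomial-time boosting algorithm that attains this error up to a factor $\log(1/\gamma)$ while abstaining with probability $O(1/m)$. The constant in that abstention rate is exponential in the dual VC dimension, and we prove that this is necessary. The algorithm's guarantee extends to noisy data as a margin bound with $1/\gamma$ in place of $1/\gamma^2$. Finally, thresholding the confidence of a voting classifier cannot achieve the improvement, however the vote is trained.

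## 1 Introduction

A classifier that may abstain can pass difficult cases to a person or to a more expensive system. Cortes, DeSalvo and Mohri [9] brought this option to boosting. They learn a predictor and a rejector together, and they prove calibration, margin and convergence guarantees. Their experiments favor this approach over running AdaBoost and rejecting points of low confidence.

Two basic questions remain. Does abstention increase what can be learned from a weak learner? If so, is a rejector other than a confidence threshold needed?

Without abstention, the worst case is well understood. Larsen and Ritzert [20] proved that the optimal error is $\Theta(d/(\gamma^2m))$, provided that $\gamma$ is not exponentially small in $d$. One might expect abstention to improve only the constant, since a rare region missed by the sample gives no warning of its presence. We show that all but about a $\gamma$ fraction of this worst-case error can nevertheless be avoided.

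| Learner | Abstention probability | Worst-case error | Result |
|---|---|---|---|
| Always predicts | $0$ | $\Theta(d/(\gamma^2m))$ | [20] |
| Any confidence-based vote | up to $1/8$ | $\Omega(d/(\gamma^2m))$ | Theorem 3 |
| Our boosting algorithm | $O_{d,\gamma}(1/m)$ | $O(d\log(1/\gamma)/(\gamma m))$ | Theorem 4 |
| Optimal learner, large $m$ | any fixed budget in $(0,1/8]$ | $\Theta(d/(\gamma m))$ | Theorem 1 |

The idea is to compare a test point with a training point that almost all the base classifiers treat in the same way. If the two labels differ, then adding the test point to the sample would force an $\Omega(\gamma)$ fraction of the ensemble to separate them. A class of VC dimension $d$ can react so selectively to only about $d/\gamma$ points. Moreover, the number of sample points that have no similar point is bounded independently of $m$.

Section 2 sets up the problem. Section 3 determines the optimal error and the limits of confidence-based abstention. Section 4 presents the algorithm. Earlier work is discussed further in Appendix A, and the proofs are in Appendices B–D.

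## 2 Preliminaries

### 2.1 Abstention scenario

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$. A learner receives $S\sim\mathcal D^m$. On a fresh point, it either predicts a label or abstains, possibly at random.

We write $\mathrm{Err}$ for the probability of a wrong prediction and $\mathrm{Abs}$ for the probability of abstention. Both are taken over the sample, the test point and the learner's randomness. The loss of [9], with abstention cost $c$, has expectation $\mathrm{Err}+c\,\mathrm{Abs}$.

Logarithms are natural. The letter $C$ denotes absolute constants, which may change between occurrences. We make the usual measurability assumptions.

### 2.2 Weak learning

Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$, and let $0<\gamma\le1/2$. A *vote* is a function $f=\mathbb E_{h\sim Q}[h]$, where $Q$ is a finitely supported distribution on $\mathcal H$.

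A labeled sequence is *$\gamma$-realizable* if some vote satisfies $yf(x)\ge\gamma$ on all of it. A distribution is $\gamma$-realizable if its finite samples almost surely are. By the minimax theorem, this is equivalent to the existence of a *weak learner*, which maps any weighting of a sample to some $h\in\mathcal H$ with weighted correlation $\mathbb E[yh(x)]\ge\gamma$. The weak learner may be randomized, but it keeps no state between calls.

By AdaBoost we mean the version with fixed step $\gamma/2$. After $T$ rounds on $s$ examples, the usual potential argument and Hoeffding's lemma give margin at least $3\gamma/4-2\log s/(\gamma T)$ on every example. We take $T=\lceil8\log(2s)/\gamma^2\rceil$, so that the margin is at least $\gamma/2$.

We use Haussler's packing bound [14]: in a class of VC dimension $v$, under any probability measure, a set of functions with pairwise disagreement above $\epsilon$ has at most $e(v+1)(2e/\epsilon)^v$ members.

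Let $d^*$ be the larger of $1$ and the dual VC dimension of $\mathcal H$. Then $d^*<2^{d+1}$ [2]. Let $M(\epsilon)$ be the largest number of points that, for some $Q$, pairwise satisfy $\mathbb P_{h\sim Q}[h(x)\ne h(x')]>\epsilon$. Haussler's bound for the dual class gives
$$M(\epsilon)\le(C/\epsilon)^{d^*}.$$

### 2.3 Confidence-based abstention model

A learner is *confidence-based* if it outputs $f\in\operatorname{span}(\mathcal H)$ and $\theta\ge0$, abstains when $|f(x)|\le\theta$, and otherwise predicts $\operatorname{sgn}f(x)$. This includes the two-step boosting baseline of [9].

A learner has a *linear rejector* if it outputs an arbitrary predictor and some $r\in\operatorname{span}(\mathcal H)$, and abstains when $r(x)\le0$.

## 3 Theoretical analysis

### 3.1 The optimal error

Our main result determines the optimal error up to an absolute constant. All lower bounds in this paper allow the learner to know $\mathcal H$ and $\gamma$ and to use unlimited computation.

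**Theorem 1.**

*(a) For every $\mathcal H$ and $\gamma$ there is a learner such that, for all $m\ge1$ and all $\gamma$-realizable distributions,*
$$\mathrm{Err}\le\frac{2d}{\gamma(m+1)},\qquad \mathrm{Abs}\le\frac{K_d}{\gamma\,m^{\kappa}},\qquad\text{where }\kappa=\frac1{(d+1)(d^*+1)}$$
*and $K_d$ depends only on $d$.*

*(b) For every $d\ge2$ there is a class of VC dimension at most $d$ with the following property. If $m\ge d/\gamma$, every learner with $\mathrm{Abs}\le1/8$ on all $\gamma$-realizable distributions has $\mathrm{Err}\ge d/(256\gamma m)$ on one of them.*

Thus, for any fixed abstention budget in $(0,1/8]$ and all sufficiently small $\epsilon$, expected error $\epsilon$ takes $\Theta(d/(\gamma\epsilon))$ examples in the worst case. The learner in (a) is information-theoretic. Section 4 gives an efficient one.

The theorem also covers base classifiers that abstain, such as the abstention stumps of [9]. Let $\mathcal B\subseteq\{-1,0,+1\}^{\mathcal X}$, and define its dimension to be the VC dimension of $\{\operatorname{sgn}(b\pm\frac12):b\in\mathcal B\}$. A weak learner has *coverage* $\mu$ and *edge* $\eta$ if, under every weighting, it returns $b\in\mathcal B$ with $\mathbb P[b(x)\ne0]\ge\mu$ and $\mathbb E[yb(x)\mid b(x)\ne0]\ge\eta$.

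**Corollary 2.** *Fix $d\ge3$, $\mu\in(0,1]$, $\eta\in(0,1/2]$ and an abstention budget in $(0,1/8]$. For all sufficiently large $m$, the optimal error on distributions admitting such a weak learner is $\Theta(d/(\mu\eta m))$, in the worst case over base classes of dimension at most $d$.*

### 3.2 Limits of confidence-based abstention

The next theorem shows that the form of the rejector matters. Here and below, $d_0$ is a sufficiently large absolute constant.

**Theorem 3.** *Let $d\ge d_0$ and $2^{-d/50}\le\gamma\le1/48$. There is a class of VC dimension at most $d$ such that the following holds for all $m\ge d/\gamma^2$. If a learner is confidence-based or has a linear rejector, and has $\mathrm{Abs}\le1/8$ on all $\gamma$-realizable distributions, then $\mathrm{Err}\ge d/(C\gamma^2m)$ on one of them.*

In the worst case, then, a confidence threshold gains at most a constant factor over never abstaining. This gives a statistical justification for the separate rejector advocated in [9]. It also shows that the rejector must go beyond linear combinations of the base predictors.

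## 4 Boosting algorithm

### 4.1 Description

We call the algorithm *Boosting with Witnesses* (BW). Its inputs are a sample of size $m$, the parameter $\gamma$, a radius $\delta\in[\gamma/16,1]$, and a voting algorithm, which is AdaBoost unless stated otherwise.

1. Draw $L=\lceil C_0\log(m+1)/\gamma^2\rceil$ independent subsamples, each keeping every example independently with probability $1/2$. Here $C_0$ is a large absolute constant. Run the voting algorithm on subsample $l$ to obtain $f_l=\mathbb E_{h\sim Q_l}[h]$.

2. Given a test point $x$, compute three averages for each training index $j$, over the runs that contain $j$:
$$\hat a_j=\operatorname*{avg}_l\ \mathbb P_{h\sim Q_l}[h(x)\ne h(x_j)],\qquad \hat b_j=\operatorname*{avg}_l\ \frac{y_j(f_l(x_j)-f_l(x))}2,\qquad \hat v_j=\operatorname*{avg}_l\ 1_{y_jf_l(x_j)<\gamma/2}.$$

3. Call $j$ a *witness* if it occurs in some run and
$$\hat a_j\le\delta,\qquad \hat b_j\le\gamma/4,\qquad \hat v_j\le1/32.$$
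Predict the label of the first witness. If there is none, abstain.

In words, a witness is a training point that the ensemble fits well and rarely distinguishes from $x$, and whose label receives nearly as much support at $x$.

The third test always passes when AdaBoost is run on realizable data. The second follows from the first when $\delta\le\gamma/4$. In that case BW is a nearest-neighbor rule in a metric learned by boosting, and it abstains on isolated points. It makes $O(\log^2(m+1)/\gamma^4)$ calls to the weak learner and does not need to know $\mathcal H$, $d$ or $d^*$.

### 4.2 Learning guarantees

Define
$$E(\delta)=\frac{d\,\delta\log(e/\delta)}{\gamma^2}.$$

**Theorem 4.** *For every $\gamma$-realizable distribution, every weak learner and every $\delta\in[\gamma/16,1]$, BW satisfies*
$$\mathrm{Err}\le\frac{C\,E(\delta)}m,\qquad \mathrm{Abs}\le\frac{2M(\delta/8)+C\,E(\delta)}m.$$

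At $\delta=\gamma/16$, the error is $O(d\log(1/\gamma)/(\gamma m))$. For a fixed cost $c\le1/2$, the choice $\delta=\max\{\gamma/16,(c\gamma^2)^{1/(d^*+1)}\}$ gives
$$\mathrm{Err}+c\,\mathrm{Abs}=O_d\!\left(\frac{\log(1/\gamma)}m\left[\frac1\gamma+c^{\frac1{d^*+1}}\,\gamma^{-\frac{2d^*}{d^*+1}}\right]\right).$$

The abstention bound is informative only once $m$ exceeds $M(\delta/8)$, which can be exponential in $d^*$. No learner avoids such a requirement.

**Theorem 5.** *Let $d\ge d_0$, $\gamma/16\le\delta\le1/2$ and $\delta^{d/50}\le\gamma\le1/16$. There is a class with VC and dual VC dimensions at most $d$ such that the following holds for all $m\ge\delta^{-d/4}$. Every learner with $\mathrm{Abs}\le\delta^{-d/6}/m$ on all $\gamma$-realizable distributions has $\mathrm{Err}\ge E(\delta)/(Cm)$ on one of them.*

In this range, the trade-off of Theorem 4 is therefore optimal up to constant factors in the error and in the exponent of the abstention bound.

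### 4.3 Noisy data

The gain does not depend on realizability or on AdaBoost. For any voting algorithm over $\mathcal H$, let $\widehat R$ be the expected fraction of its training points with margin below $\gamma/2$, when it is run on an i.i.d. sample of size $1+\mathrm{Bin}(m,1/2)$.

**Theorem 6.** *For every distribution and every voting algorithm, BW with $\delta=\gamma/16$ satisfies*
$$\mathrm{Err}\le C\left(\widehat R+\frac{d\log(1/\gamma)}{\gamma m}\right),\qquad \mathrm{Abs}\le128\,\widehat R+\frac{M(\gamma/128)+1}m.$$

## 5 Conclusion

Abstention changes the optimal error of weak-to-strong learning from $d/(\gamma^2m)$ to $d/(\gamma m)$. A rejector based on similarity to training points obtains this gain efficiently, up to a logarithmic factor, while a confidence threshold cannot obtain it.

Our guarantees are in expectation, and we have not optimized constants or run experiments. It remains open whether an algorithm polynomial in $m$ and $1/\gamma$ can remove the factor $\log(1/\gamma)$ under a constant abstention budget.

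## A Extended Related Work

The fixed-cost model is due to Chow [8], and convex surrogates for it appear in [4, 9]. Several works obtain statistical benefits from abstention. Freund, Mansour and Schapire [13] use it to stabilize averaged classifiers, and Bousquet and Zhivotovskiy [5] use it to obtain fast agnostic rates. Balsubramani [3] finds the minimax trade-off for a fixed ensemble.

El-Yaniv and Wiener [12] achieve zero error by abstaining wherever consistent hypotheses disagree. Theorem 1(b) rules out zero error with high coverage under the weak learning assumption alone. Jiang [18] studies the fixed-cost loss through one-inclusion graphs [15] on whose edges the learner may abstain. Lemma 7 uses the same framework; the new step is Lemma 8.

On the boosting side, margin bounds originate in [23], and abstaining weak learners are analyzed in [24]. The optimal rate without abstention is due to [20], and Larsen [19] attains it by combining boosting with bagging [6].

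Alon et al. [1] use the separation of oppositely labeled pairs to reduce the *number of weak learner calls* to $\tilde O(1/\gamma)$. We borrow their observation that a margin forces such separation. They also introduce the $\gamma$-VC dimension, which governs sample complexity without abstention [10]. To our knowledge, it was not known that abstention improves the dependence of the error on $\gamma$.

Our rejector resembles nearest-neighbor rejection [17] and the proximity-based outlier scores that Breiman proposed for random forests. The proofs use matchings with low crossing number [7], double sampling [16] and offset Rademacher averages [21].

## B The optimal learner

This appendix proves Theorem 1(a). Set
$$n=m+1,\qquad k=\lfloor d/\gamma\rfloor+1,\qquad \alpha=Kk\,n^{-\kappa},\qquad q=\lceil\alpha n\rceil,$$
where $K\ge8$ will depend only on $d$.

Fix $x_1,\dots,x_n$, and let $V\subseteq\{-1,+1\}^n$ be the set of their $\gamma$-realizable labelings. Write $y\oplus i$ for $y$ with coordinate $i$ flipped. Two labelings are *neighbors* if they differ in exactly one coordinate.

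A *core* is a pair of nonempty sets $P,R\subseteq V$ such that every member of $P$ has at least $2k-1$ neighbors in $R$, and every member of $R$ has at least $q$ neighbors in $P$.

**Lemma 7.** *If there is no core, there is a rule that receives $i$ and $(y_j)_{j\ne i}$ and has the following guarantee. For every $y\in V$, it errs on at most $2k-2$ indices and abstains on at most $q-1$ indices.*

*Proof.* Form a bipartite graph with a left and a right copy of $V$, and an edge $(u,v)$ for every ordered pair of neighbors. Repeatedly delete a left vertex of degree less than $2k-1$ or a right vertex of degree less than $q$, and charge its remaining edges to it. A nonempty remainder would be a core, so every edge is eventually charged.

If the given labels have only one completion in $V$, predict according to it. Otherwise let $u,v$ be the two completions, with $u_i=+1$.

- If $(u,v)$ is charged to its left endpoint, predict $v_i$.
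- Otherwise, if $(v,u)$ is charged to its left endpoint, predict $u_i$.
- Otherwise, abstain.

Let $y$ be the true labeling. An error at $i$ implies that $(y,y\oplus i)$ is charged to the left copy of $y$. An abstention at $i$ implies that $(y\oplus i,y)$ is charged to the right copy of $y$. The two bounds follow. $\square$

**Lemma 8.** *If $K$ is large enough in terms of $d$, there is no core.*

*Proof.* Suppose that $(P,R)$ is a core, so that $n\ge q\ge8k$. Fix $y^0\in P$. The constants $K_1,K_2$ below depend only on $d$.

*Step 1: a matching that base classifiers rarely cut.* We use the following theorem of Chazelle and Welzl [7]; see [22, Theorem 5.17]. Let $\mathcal S$ be a set system on an even number $s$ of points. Suppose that any $t$ of its sets divide the points into at most $At^p$ cells, where $p>1$. Then there is a perfect matching in which each set separates at most $K(A,p)\,s^{1-1/p}+\log_2|\mathcal S|$ pairs.

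By Sauer's lemma, this applies to $\mathcal H$ with $p=d^*+1$ and $|\mathcal S|\le(n+1)^d$. Apply it to each label class of $y^0$, dropping one index from a class if necessary.

We obtain a set $\Omega$ of at least $n-2$ indices and a pairing $\pi$ of $\Omega$ with $y^0_a=y^0_{\pi(a)}$. For every $h\in\mathcal H$, the set
$$\Omega_h=\{a\in\Omega:h(x_a)\ne h(x_{\pi(a)})\}$$
has density at most $\epsilon=K_1n^{-1/p}$ in $\Omega$.

*Step 2: few tuples are cut by a single classifier.* Call a tuple in $\Omega^{d+1}$ *covered* if some $\Omega_h$ contains all its entries. Let $\beta$ be the fraction of covered tuples.

Draw $N=d+1+\lfloor1/(2\epsilon)\rfloor$ independent uniform elements of $\Omega$. If the first $d+1$ form a covered tuple, a set covering them misses all the other draws with probability at least $1/2$. So, with probability at least $\beta/2$, the first $d+1$ positions are exactly the trace of some $\Omega_h$ on the $N$ positions.

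A trace is determined by the values of $h$ at $2N$ points, so there are at most $(2N+1)^d$ traces. By exchangeability,
$$\frac\beta2\le\frac{(2N+1)^d}{\binom N{d+1}}=O_d(1/N)=O_d(\epsilon).$$
Hence there are at most $K_2\,n^{d+1-1/p}$ covered tuples.

*Step 3: a walk in the core.* For $t=1,\dots,k$, construct $y^t\in P$ from $y^{t-1}\in P$ as follows.

First choose $r_t\notin\{a_l,\pi(a_l):l<t\}$ such that $y^{t-1}\oplus r_t\in R$. This is possible because at most $2k-2$ indices are excluded.

Then choose $a_t$ uniformly among the indices $a\in\Omega$ such that $y^{t-1}\oplus r_t\oplus a\in P$ and the pair $\{a,\pi(a)\}$ contains none of $r_1,\dots,r_t,a_1,\dots,a_{t-1}$. There are at least $q-4k\ge\alpha n/2$ choices. Set $y^t=y^{t-1}\oplus r_t\oplus a_t$.

During the walk, each $a_t$ is flipped exactly once and $\pi(a_t)$ is never flipped. Thus $y^k$ gives opposite labels to the two ends of each of these $k$ pairs.

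Take a vote with margin $\gamma$ on $y^k$. For each pair, it puts weight at least $\gamma$ on classifiers that separate the pair. Some $h$ therefore separates at least $\gamma k>d$ of the pairs. So $(a_1,\dots,a_k)$ always has a covered subtuple of length $d+1$.

On the other hand, given the past, each $a_t$ takes any particular value with probability at most $2/(\alpha n)$. A union bound gives
$$1\le k^{d+1}\left(\frac2{\alpha n}\right)^{d+1}K_2\,n^{d+1-1/p}=K_2\,(2/K)^{d+1},$$
which is false for large $K$. $\square$

*Proof of Theorem 1(a).* For each sequence $x_1,\dots,x_n$, fix a rule given by Lemmas 7 and 8. The learner inserts the test point at a uniformly random position in the training sequence and applies that rule.

The resulting labeled sequence is i.i.d. and independent of the position, and its labeling belongs to $V$ almost surely. Therefore
$$\mathrm{Err}\le\frac{2k-2}n\le\frac{2d}{\gamma n},\qquad \mathrm{Abs}\le\frac{q-1}n\le\alpha\le\frac{2dK}{\gamma\,m^\kappa}.\qquad\square$$

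## C Analysis of the algorithm

This appendix proves Theorems 4 and 6. Both rest on the following lemma, which limits the number of pairs that a base class can separate selectively.

### C.1 Selective separation

**Lemma 9.** *Let $\gamma/16\le\delta\le1$. For $i=1,\dots,k$, fix points $p_i,p_i'$ and a map $\phi_i:\{-1,+1\}^2\to\{-1,0,1\}$. Let $\sigma$ be uniform on $\{-1,+1\}^k$, let $\xi\in\{0,1\}^k$ be independent of $\sigma$, and let $h\in\mathcal H$ be random, with arbitrary dependence on both. Put $G_i=\xi_i\,\phi_i(h(p_i),h(p_i'))$. If*
$$\mathbb E[\sigma_iG_i]\ge\gamma/32\quad\text{and}\quad\mathbb E\big[|G_i|\,1_{\sigma_i=-1}\big]\le\delta/2\qquad\text{for all }i,$$
*then $k\le C\,E(\delta)$.*

*Proof.* Let $\Lambda=d\log(e/\delta)$. Condition on $\xi$, and let $\mathcal G$ be the set of vectors $G$ obtained as $h$ ranges over $\mathcal H$.

Apply Haussler's bound to the uniform measure on the $2k$ points. For each $u\in(0,1]$, it gives a net $\mathcal N_u\subseteq\mathcal G$ with $\log|\mathcal N_u|\le Cd\log(e/u)$, such that every $g\in\mathcal G$ differs from some member of the net in at most $uk$ coordinates. Let $\bar g$ be such a member of $\mathcal N_\delta$.

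The residuals $g-\bar g$ have Euclidean norm at most $2\sqrt{\delta k}$. For $u\le\delta$, the difference set $\mathcal N_u-\mathcal N_\delta$ covers them at radius $2\sqrt{uk}$. Dudley's entropy bound [11] gives
$$\mathbb E\max_{g\in\mathcal G}\langle\sigma,g-\bar g\rangle\le C\sqrt k\int_0^{\sqrt\delta}\sqrt{d\log(e/t^2)}\,dt\le C\sqrt{\delta k\Lambda}.$$

For $g\in\{-1,0,1\}^k$ and $\lambda>0$, we have $\mathbb E\exp(2\lambda\langle\sigma,g\rangle-2\lambda^2\|g\|_1)\le1$. By Jensen's inequality,
$$\mathbb E\max_{g\in\mathcal N_\delta}\big(\langle\sigma,g\rangle-\lambda\|g\|_1\big)\le\frac{\log|\mathcal N_\delta|}{2\lambda}.$$

Add these two bounds, use $\|\bar g\|_1\le\|g\|_1+\delta k$ and the AM–GM inequality, and average over $\xi$. For an absolute constant $C_1$ and every $\lambda>0$,
$$\mathbb E\langle\sigma,G\rangle\le\lambda\,\mathbb E\|G\|_1+2\lambda\delta k+C_1\Lambda/\lambda.\tag{1}$$

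Inequality (1) also holds for the vector $|G|$, by replacing $\phi_i$ with $|\phi_i|$. Moreover,
$$\|G\|_1=\langle\sigma,|G|\rangle+2\sum_i|G_i|\,1_{\sigma_i=-1}.$$
Taking $\lambda=1/2$ and using the second hypothesis yields $\mathbb E\|G\|_1\le4\delta k+4C_1\Lambda$.

Substitute this in (1) and use the first hypothesis:
$$\gamma k/32\le6\lambda\delta k+(4\lambda+1/\lambda)\,C_1\Lambda.$$
With $\lambda=\gamma/(384\delta)\le1/2$, this gives $\gamma k/64\le768\,C_1\Lambda\delta/\gamma$. $\square$

### C.2 Leave-one-out quantities

Fix $n=m+1$ labeled examples. Let $I$ be a uniformly random subset of $[n]$. Run the voting algorithm on the examples in $I$, in their original order, to obtain $f_I$ with weights $Q_I$. On the empty set, use a fixed base classifier. Finally, draw $h\sim Q_I$.

Call $j\in I$ *unfit* if $y_jf_I(x_j)<\gamma/2$. For $i\ne j$, define
$$\Delta_{ij}=\frac{y_j(h(x_j)-h(x_i))}2,\qquad \rho_{ij}=\mathbb E|\Delta_{ij}|.$$
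Conditionally on the event $\{i\notin I,\ j\in I\}$, let $a_{ij}$, $b_{ij}$ and $v_{ij}$ be the expectations of $|\Delta_{ij}|$, $\Delta_{ij}$ and $1_{j\text{ unfit}}$, respectively.

This event has probability $1/4$, so $a_{ij}\le4\rho_{ij}$. Also, $\rho_{ij}$ is the probability that $h$ separates $x_i$ from $x_j$, under one distribution on $\mathcal H$ common to all pairs. Hence any set of indices with pairwise $\rho_{ij}>\epsilon$ has at most $M(\epsilon)$ members.

Suppose that BW is trained without example $i$ and tested at $x_i$. Given which runs contain $j$, the statistics $\hat a_j,\hat b_j,\hat v_j$ are averages of i.i.d. variables in $[-1,1]$ with means $a_{ij},b_{ij},v_{ij}$.

For large $C_0$, Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$, every $j$ occurs in at least $L/4$ runs and every statistic is within $\gamma/32$ of its mean. Since $\gamma/32\le\min\{\delta/2,\gamma/8,1/64\}$, on this event
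$$j\text{ is a witness}\implies a_{ij}\le2\delta,\quad b_{ij}\le3\gamma/8,\quad v_{ij}\le1/16;\tag{2}$$
$$j\text{ is not a witness}\implies a_{ij}>\delta/2\ \text{ or }\ b_{ij}>\gamma/8\ \text{ or }\ v_{ij}>1/64.\tag{3}$$

Let $B$ be the set of $i$ for which some $j$ with $y_j\ne y_i$ satisfies the inequalities in (2), and fix one such $j=\tau(i)$. Let $A$ be the set of $i$ for which every $j\ne i$ satisfies one of the inequalities in (3). The objects $A$, $B$ and $\tau$ depend only on the $n$ examples, and not on $I$. By exchangeability,
$$\mathrm{Err}\le\frac{\mathbb E|B|+1}n,\qquad \mathrm{Abs}\le\frac{\mathbb E|A|+1}n.\tag{4}$$

We need one more observation. Every $B_0\subseteq B$ contains a subset $B'$ with
$$|B'|\ge|B_0|/3\qquad\text{and}\qquad\tau(B')\cap B'=\emptyset.\tag{5}$$
Indeed, every subgraph of the graph with edges $\{i,\tau(i)\}$ has at most as many edges as vertices. The graph is therefore 3-colorable, and we take the largest color class in $B_0$.

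### C.3 Proof of Theorem 4

Almost surely, no example is unfit in any run, so all $v_{ij}$ vanish.

*Errors.* Take $B'\subseteq B$ as in (5). For $i\in B'$, let $\sigma_i=+1$ exactly when $i\in I$, and put
$$\xi_i=1_{\tau(i)\in I},\qquad G_i=\xi_i\,\Delta_{i\tau(i)}.$$
By (5), $\xi$ is independent of $\sigma$.

When $I$ contains both $i$ and $\tau(i)$, both have margin at least $\gamma/2$. Their labels differ, so $\mathbb E_{h\sim Q_I}\Delta_{i\tau(i)}\ge\gamma/2$. Consequently,
$$\mathbb E[\sigma_iG_i]\ge\frac14\left(\frac\gamma2-b_{i\tau(i)}\right)\ge\frac\gamma{32},\qquad \mathbb E\big[|G_i|1_{\sigma_i=-1}\big]=\frac{a_{i\tau(i)}}4\le\frac\delta2.$$
Lemma 9 gives $|B|\le3|B'|\le C\,E(\delta)$.

*Abstentions.* Take a maximal matching among the pairs $\{i,j\}\subseteq A$ with $y_i=y_j$ and $\rho_{ij}\le\delta/8$. At most $M(\delta/8)$ indices of each label are unmatched.

For a matched pair $e=\{i,j\}$, both $a_{ij}$ and $a_{ji}$ are at most $\delta/2$. The definition of $A$ then forces $b_{ij},b_{ji}>\gamma/8$.

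Let $\sigma_e=+1$ exactly when $j\in I$. Let $\xi_e$ indicate that exactly one of $i,j$ belongs to $I$, and put $G_e=\xi_e\Delta_{ij}$. The pairs are disjoint, so $\sigma$ is uniform and independent of $\xi$. Since $\Delta_{ji}=-\Delta_{ij}$,
$$\mathbb E[\sigma_eG_e]=\frac{b_{ij}+b_{ji}}4>\frac\gamma{16},\qquad \mathbb E|G_e|\le\rho_{ij}\le\frac\delta8.$$
By Lemma 9, there are at most $C\,E(\delta)$ matched pairs. Thus $|A|\le2M(\delta/8)+C\,E(\delta)$.

Substitute both bounds in (4). The additive $1$ is absorbed because $E(\delta)\ge1/8$. $\square$

### C.4 Proof of Theorem 6

Now $\delta=\gamma/16$. Let
$$v_j=\mathbb P[j\text{ unfit}\mid j\in I],\qquad W=\sum_jv_j.$$
Then $W$ is twice the expected number of unfit examples. The size-biased law of $|I|$ is $1+\mathrm{Bin}(m,1/2)$, so $\mathbb EW=n\widehat R$.

*Errors.* Call $j$ *bad* if $v_j>1/8$. There are at most $8W$ bad indices. Let $\sigma_i=+1$ exactly when $i\in I$.

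If $j$ is bad and $\tau(i)=j$, then
$$\mathbb E[\sigma_i\,1_{j\text{ unfit}}\mid j\in I]=v_j-v_{ij}\ge1/16.$$
Given $j\in I$, the variables $(\sigma_i)_{i\ne j}$ are orthonormal. By Bessel's inequality, there are at most $256$ such $i$ for each bad $j$. Hence all but $257\cdot8W$ members of $B$ lie in
$$B_0=\{i\in B:\text{neither }i\text{ nor }\tau(i)\text{ is bad}\}.$$

Take $B'\subseteq B_0$ as in (5), and put $G_i=1_{\tau(i)\in I}\,|\Delta_{i\tau(i)}|$. Given that $i$ and $\tau(i)$ are both in $I$, each is unfit with probability at most $1/4$. So with conditional probability at least $1/2$ neither is unfit, and then $Q_I$ separates them with weight at least $\gamma/2$. Since $a_{i\tau(i)}\le2\delta=\gamma/8$,
$$\mathbb E[\sigma_iG_i]\ge\frac14\left(\frac\gamma4-\frac\gamma8\right)=\frac\gamma{32},\qquad \mathbb E\big[|G_i|1_{\sigma_i=-1}\big]\le\frac\delta2.$$
Lemma 9 now gives $|B|\le CW+Cd\log(1/\gamma)/\gamma$.

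*Abstentions.* At most $128W$ indices have $v_j>1/128$. Let $i,j$ be distinct members of $A$ outside this set. Then $v_{ij}\le2v_j\le1/64$.

Since $b_{ij}\le a_{ij}$, either remaining alternative in (3) implies $a_{ij}>\delta/2$, and hence $\rho_{ij}>\gamma/128$. Thus $|A|\le128W+M(\gamma/128)$. Substituting in (4) completes the proof. $\square$

## D Lower bounds

This appendix proves Theorem 1(b), Corollary 2, and Theorems 5 and 3.

### D.1 Hidden positive points

**Lemma 10.** *Take a point $x_0$ and $k$ disjoint groups of $q\ge1$ other points, where $kq\le4m$. Give each group point mass $1/(4m)$, and give $x_0$ the remaining mass. Consider the labelings that are negative at $x_0$ and have at most one positive point in each group. Every learner with $\mathrm{Abs}\le k(q+1)/(32m)$ on all these distributions has $\mathrm{Err}\ge k/(32m)$ on one of them.*

*Proof.* In each group, independently choose one of the $q+1$ labelings uniformly. Call a group point *open* if the sample contains neither that point nor a positive point of its group. Each group point is open with probability at least $1-2m/(4m)=1/2$.

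Given the sample, an open point in a group with $u$ unseen points is positive with probability $1/(u+1)$, which lies in $[1/(q+1),1/2]$. If abstention costs $1/(q+1)$, every action at that point has expected loss at least $1/(q+1)$. On average over the labelings,
$$\mathrm{Err}+\frac{\mathrm{Abs}}{q+1}\ge\frac{kq}{8m(q+1)}\ge\frac k{16m}.$$
The claim follows. $\square$

*Proof of Theorem 1(b).* On $\mathcal X=\mathbb N$, let $\mathcal H$ consist of the constant $+1$ and all classifiers with at most $d-1$ positive points. Its VC dimension is at most $d$. Put $k=\lfloor(d-1)/(2\gamma)\rfloor\ge d/(8\gamma)$.

Let $T\subseteq\mathbb N$ have size at most $k$. Give weight $(1-\gamma)/2$ to the constant $+1$. Spread the remaining weight uniformly over the classifiers whose positive set is a subset of $T$ of size $\min\{d-1,|T|\}$.

This vote equals $-\gamma$ outside $T$. Each point of $T$ belongs to at least a $2\gamma$ fraction of those subsets, so the vote is at least $\gamma$ on $T$. Thus every labeling with at most $k$ positive points is $\gamma$-realizable.

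Apply Lemma 10 with $q=\lfloor4m/k\rfloor$, for which $k(q+1)/(32m)>1/8$. $\square$

*Proof of Corollary 2.* Every $b$ is the average of $\operatorname{sgn}(b+\frac12)$ and $\operatorname{sgn}(b-\frac12)$. If $\mathbb E[yb(x)]\ge\mu\eta$, one of these two classifiers has correlation at least $\mu\eta$. Theorem 1(a) with $\gamma=\mu\eta$ gives the upper bound.

For the lower bound, take $\lfloor1/\mu\rfloor$ copies of $\mathbb N$. A base classifier abstains outside one copy. On that copy, it belongs to the class of the preceding proof with $d-1$ in place of $d$.

The associated binary classifiers are constant outside one copy. If a shattered set has two points in the same copy, it has at most $d-1$ points there and at most one elsewhere. Otherwise it has at most three points. The dimension is therefore at most $d$.

Every weighting gives some copy mass at least $\mu$. A weak learner with coverage $\mu$ and edge $\eta$ thus exists whenever each copy has at most $k'=\lfloor(d-2)/(2\eta)\rfloor$ positive points. Apply Lemma 10 as before, with $k'$ groups in each copy, for a total of $\Omega(d/(\mu\eta))$ groups. $\square$

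### D.2 A random base class

**Lemma 11.** *Let $d\ge d_0$, $0<\delta\le1/2$ and $\delta^{d/50}\le\gamma\le1/16$. Put*
$$D=\lfloor d/4\rfloor,\qquad N=\lfloor\delta^{-D}\rfloor,\qquad k=\left\lfloor\frac{\delta\log N}{1024\gamma^2}\right\rfloor.$$
*There is a class on $N$ points, with VC and dual VC dimensions less than $d$, for which every labeling with at most $k$ positive points is $\gamma$-realizable.*

*Proof.* For large $d_0$ we have $N\ge\delta^{-d/5}$, so $N$ is large and $\gamma\ge N^{-1/10}$. Take the two constant classifiers and $N$ random classifiers whose values are independently $+1$ with probability $\delta$.

*Dimensions.* Let $j=4D$. To shatter $j$ points, distinct random classifiers must realize the nonconstant patterns with at least $2D$ positive entries. There are at least $2^{j-1}-1$ such patterns. The probability that some $j$-set is shattered is therefore at most
$$N^j\,(N\delta^{2D})^{2^{j-1}-1}\le\delta^{D(2^{j-1}-1-j)}<1/4.$$
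The same bound holds for the dual class, because the random matrix has the same law as its transpose and a constant classifier belongs to no dually shattered set.

*Margins.* Fix a set $T$ of at most $k$ points, and let $y$ be the labeling that is positive exactly on $T$. Let $w(h)$ be the likelihood ratio of the law that raises the probability of $+1$ from $\delta$ to $\delta+8\gamma$ on $T$. Then $\mathbb Ew=1$ and
$$\mathbb Ew^2=\left(1+\frac{64\gamma^2}{\delta(1-\delta)}\right)^{|T|}\le e^{128k\gamma^2/\delta}\le N^{1/8}.$$

Put $\psi_h(x)=(h(x)+1)/2-\delta-4\gamma\in[-1,1]$. For every $x$, we have $y(x)\,\mathbb E[w(h)\psi_h(x)]=4\gamma$.

Let $w'=w\,1_{w\le N^{1/8}/\gamma}$. The second-moment bound gives $\mathbb E[w-w']\le\gamma$, so $y(x)\,\mathbb E[w'(h)\psi_h(x)]\ge3\gamma$.

Consider the averages of $w'(h)$ and of $w'(h)\psi_h(x)$ over the $N$ random classifiers, for all $T$ and $x$. By Hoeffding's inequality, they are all within $\gamma$ of their means, except with probability at most
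$$2(N+1)^{k+1}\exp(-N^{3/4}\gamma^4/2)<1/4.$$
The last inequality uses $k+1\le\gamma^{-2}\log N$ and $N^{3/4}\gamma^6\ge N^{0.15}$.

On this event, $F=\frac1N\sum_hw'(h)\psi_h$ satisfies $yF\ge2\gamma$ everywhere. It is a nonnegative combination of base classifiers with total weight at most $1+\gamma\le2$. Normalizing gives a vote with margin at least $\gamma$.

The three failure probabilities sum to less than one, so the required class exists. $\square$

*Proof of Theorem 5.* Use the class of Lemma 11. Since $\delta\ge\gamma/16$ and $d_0$ is large, we have $1\le k\le N-1$ and $k\ge E(\delta)/C$.

Apply Lemma 10 with $q=\lfloor(N-1)/k\rfloor$. We have $kq\le N\le m$ and $k(q+1)/32\ge N/32\ge\delta^{-d/6}$, which gives the claim. $\square$

### D.3 Proof of Theorem 3

Apply Lemma 11 with $\delta=1/2$ and margin $3\gamma$. It gives a class $\mathcal H_0$ of VC dimension less than $d$, and points $z_0,\dots,z_k$ on which every labeling is $3\gamma$-realizable, where $d/(C\gamma^2)\le k\le d/\gamma^2\le m$.

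Let $\mathcal X=\{z_0,\dots,z_k\}\times\{-1,+1\}$. Let $\mathcal H$ consist of the constant $+1$ and the functions $(z,s)\mapsto s\,h(z)$ for $h\in\mathcal H_0$. The latter functions have VC dimension less than $d$, so $\mathcal H$ has VC dimension at most $d$. Every $f\in\operatorname{span}(\mathcal H)$ satisfies
$$f(z_i,+1)+f(z_i,-1)=f(z_0,+1)+f(z_0,-1)\qquad\text{for all }i.\tag{6}$$

Choose independent uniform signs $s_i,y_i$ for $1\le i\le k$. Give the point $(z_i,s_i)$ label $y_i$ and mass $1/(4m)$. Divide the remaining mass equally between the two points $(z_0,\pm1)$, both with label $+1$. Each of these two points has mass at least $3/8$.

These distributions are $\gamma$-realizable. Take two votes over $\mathcal H_0$ that have margin $3\gamma$ for the labels $s_iy_i$ and opposite signs at $z_0$. Some convex combination $u$ of them vanishes at $z_0$. Then $\frac23s\,u(z)+\gamma$ has total weight at most one and margin at least $\gamma$ on the support.

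All probabilities below also average over the signs. If the error exceeds $1/16$, we are done. Otherwise, let $\mathcal E$ be the event that the learner correctly predicts both points $(z_0,\pm1)$. Then
$$\tfrac38\,\mathbb P[\mathcal E^c]\le\mathrm{Err}+\mathrm{Abs}\le\tfrac3{16},$$
so $\mathbb P[\mathcal E]\ge1/2$.

On $\mathcal E$, a confidence-based learner has $f(z_0,\pm1)>\theta$, and a linear rejector has $r(z_0,\pm1)>0$. In either case, (6) shows that the learner accepts at least one of the two points $(z_i,\pm1)$, for every $i$.

The point $(z_i,s_i)$ is absent from the sample with probability at least $3/4$. So with probability at least $1/4$, it is absent and $\mathcal E$ holds. Given such a sample and the learner's output, $s_i$ and $y_i$ are still independent and uniform. The learner therefore accepts and misclassifies this point with conditional probability at least $1/4$. Summing over $i$,
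$$\mathrm{Err}\ge k\cdot\frac1{4m}\cdot\frac14\cdot\frac14=\frac k{64m}.$$
Some choice of the signs attains this average, which proves the theorem. $\square$
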